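# Limits of Globally Equivalent Regularization for Autonomous Differential-Algebraic Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Structural preprocessing of a differential-algebraic equation (DAE) breaks down when its system Jacobian is singular. Regularization methods repair such a DAE by lowering $\hat\delta$, the structural bound on its degrees of freedom. Oki and Song (2024) do this with constant certificates, called vanishing pairs, so that their transformations are valid at every point. However, a singular system Jacobian need not have a vanishing pair.

We ask how much more can be achieved by arbitrary globally valid transformations. We consider autonomous DAEs and smooth transformations without explicit time dependence, which may be nonlinear, involve derivatives, and change the number of variables. In the worst case, the answer is given by the inner rank $\rho(J)$ of the $n\times n$ system Jacobian $J$ over the ring of smooth functions. For quasilinear DAEs, and for linear DAEs that are regular at every value of their parameters, $\hat\delta$ can be lowered by $n-\rho(J)$. Conversely, for every $J$ we construct a DAE in both classes for which no transformation lowers it by more.

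For linear symbolic matrices without a constant term, $\rho(J)$ is the noncommutative rank, so vanishing pairs are optimal in the worst case. They are optimal on every instance for linear symbolic DAEs whose constant term is a proper rational combination of the symbolic terms. In particular, we obtain a quadratic DAE in six variables, with rank-two coefficients in its system Jacobian, that none of these transformations can regularize.

## 1 Introduction

An autonomous *differential-algebraic equation* (DAE) of size $n$ is a system

$$f(x,\dot x,\dots,x^{(k)})=0 \tag{1}$$

for $x:\mathbb R\to\mathbb R^n$, with $f:\mathbb R^{n(k+1)}\to\mathbb R^n$ smooth. Structural methods such as Pryce's [16] prepare (1) for simulation by solving an assignment problem. Its optimal value $\hat\delta_f$ estimates the number of degrees of freedom. The methods succeed where a functional matrix, the *system Jacobian* $J$, is nonsingular. When $J$ is singular, *regularization methods* look for an equivalent DAE with smaller $\hat\delta$, following the combinatorial relaxation of Murota [12].

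There are two kinds of such methods. Those based on symbolic elimination [14, 17] apply widely, but their output is in general equivalent to the input only where a pivot does not vanish. The methods of Iwata–Oki–Takamatsu [10] and Oki–Song [15] preserve equivalence globally. Oki and Song replace the functions in $J$ with symbols, which gives a *linear symbolic matrix* $J_0+\alpha_1J_1+\dots+\alpha_mJ_m$. They then seek a *vanishing pair*: constant nonsingular matrices $U,V$ such that $UJV$ has a zero block whose numbers of rows and columns add up to more than $n$. If $J_1,\dots,J_m$ have rank one, such a pair exists whenever the symbolic matrix is singular [8].

This fails for rank two. For instance, the cross-product matrix

$$K(\alpha)=\begin{pmatrix}0&-\alpha_3&\alpha_2\\ \alpha_3&0&-\alpha_1\\ -\alpha_2&\alpha_1&0\end{pmatrix}$$

is singular and has no vanishing pair. Constant coefficients, however, are only one way to ensure global equivalence. One could also use functional coefficients, nonlinear substitutions, or auxiliary variables. This leads to the following question.

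> How much of the singularity of a system Jacobian can be removed by a globally equivalent transformation, and what is lost by using only vanishing pairs?

In this paper, we answer it as follows. The *inner rank* $\rho(J)$ is the least $r$ such that $J=GH$ with smooth matrix functions $G$ and $H$ of sizes $n\times r$ and $r\times n$.

1. For quasilinear DAEs, and for linear DAEs that are regular at every value of their parameters, a globally equivalent transformation lowers $\hat\delta$ by at least $n-\rho(J)$ (Theorem 4.1).
2. This is best possible for every $J$. For the system $J(\alpha)\ddot x+C\dot x+x=0$ with parameters $\alpha$ and $C$, no globally equivalent transformation does better (Theorem 4.2).
3. Consider a linear DAE with coefficient matrix $A_0(s)+\sum_i\alpha_iA_i(s)$ of nonzero determinant, where $A_0$ is a combination of the other $A_i$ with proper rational coefficients. Then any globally equivalent transformation that lowers $\hat\delta$ forces a vanishing pair to exist. Hence iterating with vanishing pairs reaches the minimum of $\hat\delta$ over all globally equivalent DAEs (Theorem 4.3).

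Oki and Song point to Edmonds' problem, the singularity test for linear symbolic matrices, as the obstacle to going beyond rank one. When $J_0=O$, our results show that the decrease a global method can guarantee is governed instead by the noncommutative rank, which is computable in deterministic polynomial time [9]. Singularities that it misses can be irremovable. For example, we prove that the DAE

$$\alpha\times\ddot x+e_3\times\dot x+\alpha_3\dot x+x=0,\qquad \dot\alpha=0 \tag{2}$$

in $x,\alpha\in\mathbb R^3$, where $e_3=(0,0,1)^\top$, has the following property: every globally equivalent DAE has a singular system Jacobian at every point of every solution.

Throughout, transformations are smooth and do not depend explicitly on $t$. The methods cited above introduce no such dependence into an autonomous DAE.

**Related Work.** Hirai [7] showed that combinatorial relaxation with vanishing pairs computes the degree of the Dieudonné determinant, in which the symbols do not commute. His duality theorem concerns linear transformations that are independent of the symbols. Theorem 4.3 shows, under its hypothesis on $A_0$, that the same value is optimal among nonlinear transformations that depend on them. Our proofs borrow the use of lattices from [7] and the expansion into block Toeplitz matrices used by Oki [13].

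The closest impossibility result that we know concerns shift equivalence. Chen [2] found a non-nilpotent matrix $E$ over $\mathbb R[x,y,z]$ that is not shift equivalent to a nonsingular matrix, and showed that this cannot happen with two variables. By a characterization in Boyle–Schmieding [1], the pencil $I-sE$ then cannot be brought to $I-sE'$ with $E'$ nonsingular by polynomial unimodular transformations, even after adding identity blocks. We allow smooth nonlinear transformations and arbitrary target DAEs, and we determine the exact worst case for every system Jacobian.

Inner rank is a standard notion in ring theory [3], and it is known to exceed the rank for some polynomial matrices in three variables [4]. Factoring the leading coefficient of a DAE is familiar from properly stated leading terms [11]. Theorem 4.1 uses this idea without any constant-rank assumption.

**Organization.** Section 2 recalls structural methods. Section 3 defines global equivalence and the two kinds of certificates. Section 4 states and proves the main results, Section 5 gives examples, and Section 6 concludes.

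**Notations.** We write $[n]=\{1,\dots,n\}$ and $|p|=\sum_ip_i$. The block-diagonal sum of matrices is $A\oplus B$, and $D_t$ is the time derivative. Smooth means $C^\infty$. We use the standard fact that every smooth vector bundle over a Euclidean space is trivial.

## 2 Structural Methods for DAEs

Let $\sigma_f(i,j)$ be the highest order of a derivative of $x_j$ on which $f_i$ depends, or $-\infty$ if there is none. *Offsets* $p,q\in\mathbb Z_{\ge0}^n$ are *feasible* if $q_j-p_i\ge\sigma_f(i,j)$ for all $i,j$. The infimum of $|q|-|p|$ over feasible offsets is $\hat\delta_f$. For optimal offsets, the *system Jacobian* is

$$J_f^{p,q}=\Bigl(\partial f_i\big/\partial x_j^{(q_j-p_i)}\Bigr)_{ij},$$

where entries with $q_j<p_i$ are zero. By complementary slackness, it has *term-rank* $n$: it has $n$ entries, in distinct rows and columns, that are not identically zero.

We call $f$ *quasilinear with orders $q$* if

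$$f=J\,x^{(q)}+g,\qquad x^{(q)}:=\bigl(x_j^{(q_j)}\bigr)_{j\in[n]}, \tag{3}$$

where the matrix $J$ and the vector $g$ depend only on the $x_j^{(l)}$ with $l<q_j$. If $J$ has term-rank $n$, then $\hat\delta_f=|q|$ and $J$ is a system Jacobian.

Our lower bounds concern linear DAEs with parameters $\theta\in\mathbb R^m$. Let $R=C^\infty(\mathbb R^m)$ and $A(\theta,s)\in R[s]^{n\times n}$. We always assume that $\det A(\theta,\cdot)$ is a nonzero polynomial for a dense set of $\theta$. If this holds for every $\theta$, we call $A$ *regular*. Treating the parameters as unknowns gives an autonomous nonlinear DAE of size $n+m$:

$$f_A:\qquad A(\theta,D_t)x=0,\qquad\dot\theta=0 .$$

Here coefficients are written to the left of $D_t$.

Offsets are *feasible for $A$* if $q_j-p_i\ge\deg_sA_{ij}$, and $\hat\delta(A)$ is the minimum of $|q|-|p|$ over them. For feasible offsets, the matrix

$$\hat A(\theta,u):=\operatorname{diag}\{u^{-p_i}\}\,A(\theta,1/u)\,\operatorname{diag}\{u^{q_j}\} \tag{4}$$

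is polynomial in $u$. Hence $\deg_s\det A\le|q|-|p|$, and the coefficient of $s^{|q|-|p|}$ in $\det A$ is $\det\hat A(\theta,0)$. Degrees are taken in $R[s]$, so they are maxima over $\theta$.

For optimal offsets, we call $J=\hat A(\theta,0)$ the system Jacobian of $A$. Since the equations $\dot\theta=0$ involve only $\theta$, we have $\hat\delta_{f_A}=\hat\delta(A)+m$, and $J\oplus I_m$ is a system Jacobian of $f_A$.

**Example 2.1.** The DAE (2) is $f_A$ for

$$A=K(\alpha)s^2+\bigl(K(e_3)+\alpha_3I\bigr)s+I. \tag{5}$$

This matrix is regular because $A(\alpha,0)=I$. We have $\hat\delta(A)=6$, with system Jacobian $K(\alpha)$. Put $\lambda=1+\alpha_3s$ and $v=(\alpha_1s^2,\alpha_2s^2,\lambda s)^\top$. Then $A=\lambda I+K(v)$, so $\det A=\lambda(\lambda^2+v^\top v)$ has degree $5$.

## 3 Globally Equivalent Regularization

### 3.1 Global Equivalence

A *differential function* of $x$ is an everywhere defined smooth function of finitely many of the $x_j^{(l)}$. Differential functions can be differentiated by $D_t$ and substituted into one another. Let $\langle f\rangle$ be the ideal of differential functions generated by all $D_t^lf_i$.

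**Definition 3.1.** A DAE $f=0$ in $x$ and a DAE $f'=0$ in $y$, possibly of different sizes, are *globally equivalent* if there are vectors of differential functions $y=\varphi(x)$ and $x=\psi(y)$ such that, componentwise,

$$f'\circ\varphi,\ \ \psi\circ\varphi-x\ \in\langle f\rangle,\qquad f\circ\psi,\ \ \varphi\circ\psi-y\ \in\langle f'\rangle. \tag{6}$$

Thus $\varphi$ and $\psi$ give mutually inverse bijections between the solution sets, and this can be verified by differentiating and combining equations. The relation is transitive. Indeed, substituting $\varphi$ maps $\langle f'\rangle$ into $\langle f\rangle$, and by Hadamard's lemma, $\chi\equiv x$ implies $g\circ\chi\equiv g$ modulo $\langle f\rangle$.

The definition includes the transformations of [10, 15]. It also allows invertible combinations of equations with functional coefficients, nonlinear changes of coordinates, and the introduction or elimination of explicitly defined variables.

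A *global regularization* of $f$ is a globally equivalent DAE whose system Jacobian is nonsingular at some point of some smooth local solution. This is a weak requirement, since the Jacobian may be singular elsewhere. For a matrix $A$ as in Section 2, we put

$$\delta^*(A):=\min\{\hat\delta_{f'}\mid f'\text{ is globally equivalent to }f_A\}-m .$$

Lemma 4.6 will show that $\deg_s\det A\le\delta^*(A)\le\hat\delta(A)$.

Let $\operatorname{coker}A$ be the quotient of $R[s]^{1\times n}$ by the submodule generated by the rows of $A$.

**Lemma 3.2.** *If $\operatorname{coker}B\cong\operatorname{coker}B'$ as $R[s]$-modules, then $f_B$ and $f_{B'}$ are globally equivalent.*

*Proof.* Lifting the isomorphism and its inverse to free modules gives matrices over $R[s]$ with

$$B'\Phi=\Lambda B,\quad \Psi\Phi=I+\Gamma B,\quad B\Psi=\Lambda'B',\quad \Phi\Psi=I+\Gamma'B'. \tag{7}$$

Modulo $\langle\dot\theta\rangle$, the operator $D_t$ commutes with the elements of $R$. Hence $\varphi=(\Phi(\theta,D_t)x,\theta)$ and $\psi=(\Psi(\theta,D_t)y,\theta)$ satisfy (6). ∎

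### 3.2 Vanishing Pairs

Subspaces $X,Y\subseteq\mathbb R^n$ are *vanishing subspaces* of a matrix function $J$ if $x^\top Jy\equiv0$ for all $x\in X$ and $y\in Y$. A vanishing pair exists exactly when such subspaces exist with $\dim X+\dim Y>n$. For a linear symbolic matrix, the formula of Fortin and Reutenauer [6] reads

$$\operatorname{nc-rank}J=2n-\max(\dim X+\dim Y), \tag{8}$$

with the maximum over vanishing subspaces. We take (8) as the definition of the *noncommutative rank*. For rational input, maximizing subspaces can be found in deterministic polynomial time [9].

The following is the modification step of Oki and Song, with the amount of decrease made explicit.

**Proposition 3.3** ([15, Theorem 4.8 and its proof]). *Suppose that $J_f^{p,q}$ has vanishing subspaces with $\dim X+\dim Y=n+c$. Then there are unimodular $U(s),V(s)\in\mathbb R[s]^{n\times n}$ such that $f'=U(D_t)f(V(D_t)y)$ satisfies $\hat\delta_{f'}\le\hat\delta_f-c$. The same holds for a matrix $A$ and $U(s)AV(s)$.*

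*Proof.* Order the indices so that $p$ and $q$ are nondecreasing. Echelon bases of $X$ and $Y$ can be completed to the rows and columns, respectively, of unit upper-triangular matrices $U$ and $V$. Put $U(s)=(U_{ij}s^{p_j-p_i})$ and $V(s)=(V_{ij}s^{q_j-q_i})$.

It is shown in [15] that $(p,q)$ remains feasible and that the matrix of leading partial derivatives becomes $UJ_f^{p,q}V$. For $A$, this is immediate from (4). The new matrix has a zero block $S\times S'$ with $|S|+|S'|=n+c$. Adding one to $p_i$ for $i\in S$ and to $q_j$ for $j\notin S'$ preserves feasibility and lowers the objective by $c$. ∎

### 3.3 Inner Rank

Let $J$ be a smooth square matrix function on a Euclidean space, and let $\operatorname{rank}J$ be its largest pointwise rank. Clearly $\operatorname{rank}J\le\rho(J)$. The next lemma removes diagonal blocks from a factorization.

**Lemma 3.4.** *Let $T_-\oplus J\oplus T_+=GH$ be a smooth factorization with inner size $r$, where the three square blocks have index sets $S_-,S_0,S_+$. Suppose that, at every point, the rows of $G$ in $S_+$ are linearly independent, and so are the columns of $H$ in $S_-$. Then*

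$$\rho(J)\le r-|S_+|-|S_-|.$$

*In particular, $\rho(J\oplus I_k)=\rho(J)+k$.*

*Proof.* Split $G$ into row blocks $G_-,G_0,G_+$ and $H$ into column blocks $H_-,H_0,H_+$. Then $\ker G_+$ and $\operatorname{im}H_-$ are bundles of ranks $r-|S_+|$ and $|S_-|$. The products $G_+H_-$, $G_+H_0$, and $G_0H_-$ vanish. Hence $J=G_0H_0$ factors through $\ker G_+/\operatorname{im}H_-$, which is a trivial bundle of the stated rank.

For the last claim, take $S_-=\emptyset$ and $T_+=I_k$. The rows of $G_+$ are independent since $G_+H_+=I_k$. This gives $\rho(J\oplus I_k)\ge\rho(J)+k$, and the reverse inequality is clear. ∎

Over the free algebra, inner rank coincides with noncommutative rank [3, 6]. We need the following commutative counterpart, which is a standard first-order argument.

**Lemma 3.5.** *If $J(\alpha)=\sum_{i=1}^m\alpha_iJ_i$ on $\mathbb R^m$, then $\rho(J)=\operatorname{nc-rank}J$.*

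*Proof.* In bases adapted to vanishing subspaces $X,Y$, the nonzero entries of $J$ are covered by $n-\dim X$ rows and $n-\dim Y$ columns. Thus $\rho(J)\le\operatorname{nc-rank}J$.

Conversely, let $J=GH$ with inner size $r$. Since $G(0)H(0)=O$, the ranks of $G(0)$ and $H(0)$ add up to at most $r$. So $X=\ker G(0)^\top$ and $Y=\ker H(0)$ satisfy $\dim X+\dim Y\ge2n-r$. They are vanishing subspaces because $J_i=\partial_iG(0)\,H(0)+G(0)\,\partial_iH(0)$. ∎

## 4 Main Results

### 4.1 Overview

A factorization of the system Jacobian is a globally valid certificate of singularity in the following sense.

**Theorem 4.1.**

1. *A quasilinear DAE (3) is globally equivalent to a DAE $f'$ with $\hat\delta_{f'}\le|q|-(n-\rho(J))$.*
2. *If $A$ is regular and has system Jacobian $J$, then $\delta^*(A)\le\hat\delta(A)-(n-\rho(J))$.*

Our first lower bound says that no method can guarantee more.

**Theorem 4.2.** *Let $J:\mathbb R^\ell\to\mathbb R^{n\times n}$ be smooth. Consider the regular matrix*

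$$A_J:=J(\alpha)s^2+Cs+I$$

*with parameters $(\alpha,C)\in\mathbb R^\ell\times\mathbb R^{n\times n}$. Then*

$$\delta^*(A_J)=n+\rho(J).$$

*Moreover, $f_{A_J}$ has a global regularization if and only if $\rho(J)=\operatorname{rank}J$.*

If $J$ has term-rank $n$, as every system Jacobian does, then $\hat\delta(A_J)=2n$ and $J$ is a system Jacobian of $A_J$. The largest possible decrease is therefore exactly $n-\rho(J)$.

Our second lower bound applies to every member of a class of linear symbolic DAEs. A rational function is *proper* if it is bounded as $s\to\infty$.

**Theorem 4.3.** *Let $A=A_0(s)+\sum_{i=1}^m\alpha_iA_i(s)$, with $A_i\in\mathbb R[s]^{n\times n}$ and $\det A\not\equiv0$. Assume that*

$$A_0=\sum_{i=1}^m g_i(s)A_i\quad\text{for some proper rational functions }g_i. \tag{P}$$

*Then $\delta^*(A)<\hat\delta(A)$ if and only if the system Jacobian of $A$ has a vanishing pair. Consequently, if Proposition 3.3 is applied with arbitrary vanishing pairs until none remains, the final value of $\hat\delta$ is $\delta^*(A)$.*

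Condition (P) holds, for example, if $A_0=O$. It also holds for (5), where $A_0=s^{-1}A_3$.

**Corollary 4.4.**

1. *If $J=\sum_i\alpha_iJ_i$, then $\delta^*(A_J)=n+\operatorname{nc-rank}J$, and $f_{A_J}$ has a global regularization if and only if $\operatorname{rank}J=\operatorname{nc-rank}J$.*
2. *Under the assumptions of Theorem 4.3, $\delta^*(A)=\deg\operatorname{Det}A$, where $\operatorname{Det}$ is the Dieudonné determinant with noncommuting $\alpha_i$. For rational coefficients, $\delta^*(A)$ is computable in deterministic polynomial time.*

*Proof.* Part 1 combines Theorem 4.2 and Lemma 3.5.

For part 2, $\deg\operatorname{Det}$ is invariant under multiplication by unimodular matrices over $\mathbb R[s]$. It equals $\hat\delta$ when the system Jacobian has no vanishing pair [7, Theorem 2.1, Lemmas 2.8 and 2.10]. So it is the final value in Theorem 4.3. It is computable in polynomial time by [13, Theorem 1.3]. ∎

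The two lower bounds share a proof in three steps, starting from a global equivalence that lowers $\hat\delta$.

**Step 1.** Linearize the equivalence along the constant solutions $x=0$.

**Step 2.** Expand at $s=\infty$ to obtain smoothly varying vanishing subspaces of a large block Toeplitz matrix.

**Step 3.** Differentiate with respect to the parameters to extract a certificate for a single block.

These steps are carried out in Sections 4.2–4.4. Theorem 4.1 is proved independently in Section 4.5.

### 4.2 Step 1: Linearizing Equivalence

For a vector $g$ of differential functions of $z$, its *linearization* at a constant function $z^*$ is the polynomial matrix

$$L_g=\sum_l\frac{\partial g}{\partial z^{(l)}}(z^*,0,0,\dots)\,s^l .$$

**Lemma 4.5.** *Let $f'$ be globally equivalent to $f_A$. Then $f'$ has constant solutions $y^*(\theta)$, smooth in $\theta$, at which its linearization $B'$ satisfies*

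$$B'\oplus I=U\,(A\oplus sI_m\oplus I)\,V \tag{9}$$

*for some matrices $U,V$ invertible over $R[s]$.*

*Proof.* The constant $z^*(\theta)=(0,\theta)$ solves $f_A=0$, and the linearization there is $B=A\oplus sI_m$. By (6), $y^*=\varphi(z^*)$ is a constant solution of $f'=0$ with $\psi(y^*)=z^*$.

At constant functions, we have $L_{D_tg}=sL_g$ and hence $L_{g\circ\varphi}=L_gL_\varphi$. All generators of $\langle f_A\rangle$ vanish at $z^*$. By the product rule, the linearization of any element of $\langle f_A\rangle$ is therefore an $R[s]$-combination of the rows of $B$. The same holds for $f'$ and $B'$. Thus linearizing (6) gives (7), with $\Phi=L_\varphi$ and $\Psi=L_\psi$.

The rest is Fitting's argument [5]. Put

$$S=\begin{pmatrix}B&O\\-\Phi&I\end{pmatrix},\qquad S'=\begin{pmatrix}O&B'\\I&-\Psi\end{pmatrix},$$

$$U=\begin{pmatrix}\Lambda&B'\\-\Gamma&-\Psi\end{pmatrix},\qquad U'=\begin{pmatrix}\Lambda'&B\\-\Gamma'&-\Phi\end{pmatrix}.$$

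By (7), $S'=US$ and $S=U'S'$, so $(U'U-I)S=O$. Since $\det S=s^m\det A$ is nonzero for a dense set of $\theta$, continuity gives $U'U=I$. Finally,

$$S=(B\oplus I)\begin{pmatrix}I&O\\-\Phi&I\end{pmatrix},\qquad S'=(B'\oplus I)\begin{pmatrix}O&I\\I&-\Psi\end{pmatrix},$$

and both right factors are invertible. This proves (9). ∎

The determinants of $U$ and $V$ are units of $R[s]$. They are therefore nowhere vanishing functions of $\theta$ alone.

**Lemma 4.6.** *We have $\deg_s\det A\le\delta^*(A)\le\hat\delta(A)$. If $A$ is regular, then $f_A$ has a global regularization if and only if $\delta^*(A)=\deg_s\det A$.*

*Proof.* Let $f'$ be globally equivalent to $f_A$. Feasible offsets for $f'$ are feasible for $B'$, so (9) gives

$$\hat\delta_{f'}\ge\deg_s\det B'=m+\deg_s\det A .$$

This proves the lower bound, and taking $f'=f_A$ proves the upper bound. The coefficient of $s^{\hat\delta_{f'}}$ in $\det B'$ is the determinant of the system Jacobian of $f'$ at $y^*(\theta)$. If equality holds above, it is nonzero for some $\theta$, and $f'$ is a global regularization.

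Conversely, let $A$ be regular, and suppose that the system Jacobian of $f'$ is nonsingular at time $t_0$ on a solution $y(t)$. The variational equation of $f'$ along $y$ is a linear time-varying DAE with the same system Jacobian. By Pryce's theorem [16], its solutions near $t_0$ form a space of dimension $\hat\delta_{f'}$.

Linearize the last two relations of (6) along $y$. They show that the linearization of $\psi$ maps this space injectively into the solution space of the variational equation of $f_A$ along $\psi(y)=(x(t),\theta)$. For a solution $(\xi,\zeta)$ of the latter, $\zeta\in\mathbb R^m$ is constant, and if $\zeta=0$ then $A(\theta,D_t)\xi=0$. By regularity, this constant-coefficient equation has a solution space of dimension $\deg\det A(\theta,\cdot)$. Hence $\hat\delta_{f'}\le m+\deg_s\det A$. ∎

### 4.3 Step 2: Constructing Vanishing Subbundles

Fix feasible offsets $(p,q)$ for $A$ and a smooth curve $\gamma(u)\in\mathbb R^m$ defined near $u=0$. Let $\hat A^\gamma\in R[[u]]^{n\times n}$ be the Taylor series of $\hat A(\theta-\gamma(u),u)$ at $u=0$. We will choose $\gamma$ to cancel unwanted terms of $\hat A$.

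For integers $N\ge n$ and $h\ge1$, put

$$\mathcal O=\mathbb R[[u]]^N,\qquad W=\mathcal O/u^h\mathcal O .$$

We write $w\in W$ as $\sum_{l=0}^{h-1}w_lu^l$ and call $l$ the *level* of the coordinate $w_{l,j}$. Transposes and orthogonal complements refer to these $hN$ coordinates. Let $T(\theta):W\to W$ be multiplication by $\hat A^\gamma(\theta,u)\oplus I_{N-n}$.

**Lemma 4.7.** *Suppose that $f'$ is globally equivalent to $f_A$ and that*

$$c:=m+|q|-|p|-\hat\delta_{f'}\ge1 .$$

*Then, for some $N$ and $h$, there are smooth subbundles $X,Y$ of $\mathbb R^m\times W$ with the following properties at every $\theta$.*

- *(a) $\dim X+\dim Y=hN+c$.*
- *(b) $x^\top Ty=0$ for all $x\in X$ and $y\in Y$.*
- *(c) $uY\subseteq Y$.*
- *(d) $x^\top(\partial T/\partial\theta_i)\,y=0$ for all $i\in[m]$, all $x\in X^0:=X\cap\ker T^\top$, and all $y\in Y^0:=Y\cap\ker T$.*

*Proof.* Let $N$ be the size of the matrices in (9). Apply the scaling (4) to $A\oplus sI_m\oplus I$ with offsets $(p,0,0)$ and $(q,\mathbf 1,0)$, which gives $\hat A\oplus I$. Apply it to $B'\oplus I$ with optimal offsets $(p',q')$ of $f'$, extended by zeros. Then (9) becomes

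$$(\hat A\oplus I)\,Q=P\,(\hat B'\oplus I), \tag{10}$$

where $P$ and $Q$ are invertible over $R[u,u^{-1}]$. Up to nowhere vanishing factors in $R$, we have $\det P=u^a$ and $\det Q=u^b$, with

$$a=|p'|-|p|,\qquad b=|q'|-|q|-m .$$

Thus $a-b=c$. Multiply $P$ and $Q$ by a common power of $u$ so that neither contains negative powers. This shifts $a$ and $b$ equally.

Taking the Taylor series of $g(\theta-\gamma(u))$ defines a ring homomorphism $R\to R[[u]]$. Apply it to the coefficients in (10), keeping the names $P$ and $Q$. Their determinants still have orders $a$ and $b$ in $u$ at every $\theta$. Since $\hat B'$ has no negative powers, we obtain

$$(\hat A^\gamma\oplus I)\,Q\mathcal O\subseteq P\mathcal O .$$

Choose $h\ge a$. By Cramer's rule, both $P\mathcal O$ and $Q\mathcal O$ contain $u^h\mathcal O$. Define

$$Y=Q\mathcal O/u^h\mathcal O,\qquad Z=P\mathcal O/u^h\mathcal O,\qquad X=Z^\perp .$$

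By the Smith form over $\mathbb R[[u]]$, we have $\dim Y=hN-b$ and $\dim Z=hN-a$ at every $\theta$. These spaces are spanned by the vectors $u^lQe_j$ and $u^lPe_j$, which are smooth in $\theta$. So they are smooth subbundles, and (a)–(c) follow.

Let $\pi_X$ and $\pi_Y$ be the orthogonal projectors onto $X$ and $Y$. They are smooth, and (b) says that $\pi_XT\pi_Y\equiv O$. Differentiate this identity and multiply by $x^\top$ and $y$ as in (d). The terms containing derivatives of the projectors vanish because $Ty=0$ and $x^\top T=0$. The remaining term gives (d). ∎

### 4.4 Step 3: Extracting Certificate

We begin with linear symbolic DAEs, where one parameter value suffices.

*Proof of Theorem 4.3.* If there is a vanishing pair, then $\delta^*(A)<\hat\delta(A)$ by Proposition 3.3 and Lemma 3.2.

Conversely, assume $\delta^*(A)<\hat\delta(A)$ and fix optimal offsets. Write $\hat A=\hat A_0+\sum_i\alpha_i\hat A_i$ and $J_i=\hat A_i(0)$. As $g_i$ is proper, $\gamma_i(u):=g_i(1/u)$ is smooth near $u=0$. By (P),

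$$\hat A^\gamma=\sum_{i=1}^m\alpha_i\hat A_i(u),\qquad J_0=\sum_{i=1}^m\gamma_i(0)J_i .$$

Apply Lemma 4.7 and consider the fibers at $\alpha=0$.

There, $T$ is the orthogonal projector onto the $h(N-n)$ coordinates with $j>n$. By (b), $TX$ and $TY$ are orthogonal subspaces of its image. Together with (a), this gives

$$\dim X^0+\dim Y^0\ge hN+c-h(N-n)>hn .$$

Vectors in $X^0$ and $Y^0$ vanish for $j>n$, so we regard their coefficients as elements of $\mathbb R^n$. For each level $l$, put

$$X_l=\{x_l\mid x\in X^0,\ x_k=0\text{ for }k>l\},$$

$$Y_l=\{y_l\mid y\in Y^0,\ y_k=0\text{ for }k<l\}.$$

Then $\sum_l\dim X_l=\dim X^0$ and $\sum_l\dim Y_l=\dim Y^0$. Hence $\dim X_l+\dim Y_l>n$ for some $l$.

Take $x$ and $y$ as in the definitions of $X_l$ and $Y_l$. The vector $\hat A_i(u)y$ vanishes below level $l$ and equals $J_iy_l$ at level $l$, while $x$ vanishes above level $l$. So (d) reads $x_l^\top J_iy_l=0$ for $i\in[m]$. The same then holds for $J_0$. Thus $X_l,Y_l$ are vanishing subspaces of the system Jacobian, and a vanishing pair exists.

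For the last assertion, note that each application of Proposition 3.3 preserves (P) and $\delta^*$, and lowers the nonnegative integer $\hat\delta$. When no vanishing pair remains, the first assertion gives $\hat\delta=\delta^*$. ∎

For general $J$, we must produce a factorization valid at all points. The key is that the parameter $C$ singles out one level, and that this level cannot vary with $\alpha$.

*Proof of Theorem 4.2.* Here $m=\ell+n^2$. The DAE $f_{A_J}$ is quasilinear with leading matrix $J\oplus I_m$, so Theorem 4.1(1) gives $\delta^*(A_J)\le n+\rho(J)$.

For the reverse inequality, put $c=2n-\delta^*(A_J)$. We must show $\rho(J)\le n-c$, and may assume $c\ge1$. The offsets $p=0$ and $q=(2,\dots,2)$ give $\hat A_J=J(\alpha)+uC+u^2I$. With $\gamma(u)=(0,uI)$, we have

$$\hat A_J^\gamma=J(\alpha)+uC .$$

Apply Lemma 4.7 and restrict the bundles to $C=O$. There, $T$ is block diagonal, with one block $J(\alpha)\oplus I_{N-n}$ at each level. In particular, vectors in $X^0$ and $Y^0$ vanish for $j>n$.

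*Separation of the kernels.* We claim that for each $\alpha$ there is a level $l$ such that

$$X^0\text{ is supported on levels}\le l,\qquad Y^0\text{ is supported on levels}\ge l. \tag{11}$$

Otherwise, some $x\in X^0$ has highest nonzero level $a$, and some $y\in Y^0$ has lowest nonzero level $b<a$. By (c), and since $T$ commutes with $u$, the vector $u^{a-b-1}y$ lies in $Y^0$. The operator $\partial T/\partial C_{ij}$ is multiplication by $u\,e_ie_j^\top$. So (d) gives

$$0=\sum_k x_{k,i}\,y_{k-a+b,\,j}=x_{a,i}\,y_{b,j}\qquad(i,j\in[n]),$$

where coordinates of negative level are zero. This contradicts $x_a\ne0$ and $y_b\ne0$.

*A factorization of $T$.* The external direct sum $\mathcal E=X^\perp\oplus Y^\perp$ is a bundle over $\mathbb R^\ell$ of rank $hN-c$. By (b), $TY\subseteq X^\perp$. We can thus define smooth bundle maps

$$H:W\to\mathcal E,\quad w\mapsto(T\pi_Yw,\ w-\pi_Yw),$$

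$$G:\mathcal E\to W,\quad(z,w')\mapsto z+Tw' .$$

Then $T=GH$ and $\ker H=Y^0$. Also $\operatorname{im}G=X^\perp+TW$, so $(\operatorname{im}G)^\perp=X^0$. After trivializing $\mathcal E$, we regard $G$ and $H$ as smooth matrices with inner size $hN-c$.

*Constancy of the level.* Define sets of coordinates

$$S_-^l=\{(k,j)\mid k<l\},\qquad S_+^l=\{(k,j)\mid k>l\}\cup\{(l,j)\mid j>n\}.$$

Let $\Omega_l$ be the set of $\alpha$ at which the rows of $G$ in $S_+^l$ are independent and the columns of $H$ in $S_-^l$ are independent. Each $\Omega_l$ is open.

A dependence among those rows is a vector of $X^0$ supported on $S_+^l$. A dependence among those columns is a vector of $Y^0$ supported on $S_-^l$. Hence the sets $\Omega_l$ cover $\mathbb R^\ell$ by (11).

They are also disjoint. Suppose $\alpha\in\Omega_l\cap\Omega_{l'}$ with $l<l'$. Then the rows of $G$ at levels $>l$ are independent, and so are the columns of $H$ at levels $\le l$. These two submatrices have zero product because $T$ is block diagonal. Their ranks must therefore add up to at most $hN-c$, whereas they add up to $hN$.

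Since $\mathbb R^\ell$ is connected, $\Omega_l=\mathbb R^\ell$ for one $l$. The block of $T$ outside $S_-^l\cup S_+^l$ is $J$, so Lemma 3.4 yields

$$\rho(J)\le(hN-c)-(hN-n)=n-c .$$

This proves the formula for $\delta^*(A_J)$.

Finally, fix $\alpha$ and choose row and column bases in which $J(\alpha)=I_r\oplus O$. Then $\det A_J$ has degree at most $n+r$. The coefficient of $s^{n+r}$ is a nonzero multiple of the determinant of the lower right block of $C$ in these bases, and so is nonzero for suitable $C$. Thus $\deg_s\det A_J=n+\operatorname{rank}J$, and Lemma 4.6 gives the last assertion. ∎

### 4.5 Modifying DAE Using Factorization

*Proof of Theorem 4.1.* (1) Write $J=GH$ with inner size $r=\rho(J)$, where $G$ and $H$ have the same arguments as $J$. Introduce $z\in\mathbb R^r$, and let $f'$ consist of

$$f'_1=Gz+g,\qquad f'_2=z-Hx^{(q)} .$$

Put $\varphi(x)=(x,Hx^{(q)})$ and $\psi(x,z)=x$. Then

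$$f'\circ\varphi=(f,0),\quad \psi\circ\varphi=x,\quad f\circ\psi=f'_1-Gf'_2,\quad \varphi\circ\psi-(x,z)=(0,-f'_2),$$

so (6) holds.

Give offset $1$ to the equations $f'_1$ and offset $0$ to $f'_2$. Give offset $q_j$ to $x_j$ and offset $1$ to each component of $z$. These offsets are feasible, because $f'_1$ has order less than $q_j$ in $x_j$ and no derivative of $z$ occurs. Their value is $|q|+r-n$.

(2) We reduce to a first-order pencil. Let $(p,q)$ be the optimal offsets defining $J$, and put $d=\hat\delta(A)$. For $k\in\{-1,0\}$, let $E_k$ and $F_k$ be the free $R$-modules of rows in $R[s]^{1\times n}$ whose $i$th entries have degree at most $p_i+k$ and $q_i+k$, respectively.

Right multiplication by $A$ maps $E_k$ into $F_k$. By regularity, it is injective at every $\theta$. So $E_kA$ is a direct summand of $F_k$, and $M_k:=F_k/E_kA$ is free of rank $d$. Inclusion and multiplication by $s$ induce maps $\iota,\mu:M_{-1}\to M_0$. We represent them by $d\times d$ matrices acting on rows.

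As an $R[s]$-module, $R[s]^{1\times n}$ has the basis vectors $s^le_j$ of $F_0$ as generators, with relations $s\cdot(s^le_j)=s^{l+1}e_j$ for $l<q_j$. Also, $E_0A$ generates the row module of $A$. Imposing both sets of relations shows that

$$\operatorname{coker}(s\iota-\mu)\cong\operatorname{coker}A .$$

Specializing $\theta$ shows that $s\iota-\mu$ is regular. By Lemma 3.2, $f_A$ is globally equivalent to $f_{s\iota-\mu}$. This DAE is quasilinear with leading matrix $\iota\oplus I_m$, so part (1) gives $\delta^*(A)\le\rho(\iota)$.

It remains to compute $\rho(\iota)$. Let $\bar E$ be the span of the vectors $s^{p_i}e_i$, so that $E_0=E_{-1}\oplus\bar E$. Consider

$$\kappa:F_{-1}\oplus\bar E\to F_0,\qquad(v,w)\mapsto v+wA .$$

It is the identity on the summand $F_{-1}$ and induces $J$ on the quotients. It also maps the summand $E_{-1}A\oplus\bar E$ isomorphically onto $E_0A$ and induces $\iota$ on the quotients. Thus, in suitable bases, $\kappa$ is represented both by $J\oplus I$ and by $\iota\oplus I$. By Lemma 3.4, $d-\rho(\iota)=n-\rho(J)$, as required. ∎

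## 5 Examples

**Example 5.1** (continued from Example 2.1). The matrix (5) satisfies (P). The identity $x^\top K(\alpha)y\equiv0$ holds only if $x$ and $y$ are parallel. So if vanishing subspaces $X,Y$ of $K(\alpha)$ are both nonzero, they are the same line. In every case $\dim X+\dim Y\le3$, and there is no vanishing pair. Theorem 4.3 gives

$$\delta^*(A)=6>5=\deg_s\det A .$$

By Lemma 4.6, the DAE (2) has no global regularization.

A singular linear symbolic Jacobian with rank-one coefficients always permits a global decrease of $\hat\delta$ [8, 15]. The coefficients of $K(\alpha)$ have rank two. Hence no choice of certificate extends that guarantee to rank two.

**Example 5.2.** Condition (P) cannot be dropped from Theorem 4.3. The matrix $A=K(1,\alpha_1,\alpha_2)s+I$ is regular and has $\hat\delta(A)=3$. Its system Jacobian $J$ has no vanishing pair, by the argument above. However, $J$ has rank two at every point, so it factors through its image bundle and $\rho(J)=2$. Theorem 4.1 and Lemma 4.6 give $\delta^*(A)=2=\deg_s\det A$.

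**Example 5.3.** Factorizations also apply where the rank drops. Consider $xx^\top\dot x+g(x)=0$ with $x\in\mathbb R^2$, for which $\hat\delta=2$. The values of $J=xx^\top$ span all symmetric matrices, so there is no vanishing pair. Every continuous vector field in the kernel of $J$ vanishes at the origin, so the kernel vectors used in [17] are not valid globally either. Theorem 4.1 gives the globally equivalent DAE

$$xz+g(x)=0,\qquad z-x^\top\dot x=0,$$

which has $\hat\delta\le1$.

## 6 Conclusion

For quasilinear DAEs and regular linear DAEs with parameters, we have shown that the inner rank of the system Jacobian determines exactly the decrease of $\hat\delta$ that global equivalence can guarantee. For linear symbolic Jacobians without a constant term, vanishing pairs attain this guarantee. Under condition (P), they attain the optimum on every linear symbolic instance, and the optimum is the degree of the Dieudonné determinant.

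Two questions remain open. One is whether transformations that depend explicitly on time can do better on autonomous DAEs. The other is whether Theorem 4.1 extends to fully nonlinear DAEs with arbitrary offsets, as Proposition 3.3 does.
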